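# Subadditivity of Regret in Large Ensembles of Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction by sums of functions from a large number of classes is studied, with no convexity assumption on the classes and no restriction on their dependence. In Gaussian regression with fixed design and logarithmic loss, the minimax regret of a sum of classes is proved to be at most the sum of their minimax regrets, with equality for orthogonal classes. For adversarial data with bounded components and labels, arbitrary online machines are combined as black boxes, under quadratic or logit loss, at a constant multiple of the sum of their quadratic regrets. Sparsity oracle inequalities without incoherence conditions follow for i.i.d. data under boundedness assumptions. The procedures are not computationally efficient, and for black boxes an exponential cost is shown to be unavoidable. The method also proves a mixed volume inequality conjectured by Betke and Weil.

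## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations in $S\times T$ with law $P$. Let $P_n$ be their empirical measure and $\Pi$ the law of $X_1$. For a loss $\ell$, write $(\ell\bullet f)(x,y):=\ell(y,f(x))$ and

$$\mathcal E(f):=P(\ell\bullet f)-P(\ell\bullet f_*),$$

where $f_*$ minimizes the risk over all measurable functions. An ensemble consists of $N$ function classes $\mathcal F_j$ with complexity penalties $r_j$. Its prediction rules are the sums $f=f_1+\dots+f_N$, $f_j\in\mathcal F_j$, and they are usually fitted by minimizing

$$P_n(\ell\bullet f)+2\varepsilon\sum_{j=1}^N r_j(f_j).\tag{1.1}$$

Koltchinskii and Yuan (2008) analyzed (1.1) when the $r_j$ are norms of reproducing kernel Hilbert spaces (RKHS). Their oracle inequality requires the relevant spaces to be weakly correlated with each other and with the rest of the dictionary. Independence, incoherence or compatibility conditions also appear in Meier, van de Geer and Bühlmann (2009), Koltchinskii and Yuan (2010), Kloft and Blanchard (2011), Raskutti, Wainwright and Yu (2012) and Suzuki and Sugiyama (2013). Suzuki (2012) avoided them for kernels by using Gaussian process priors. A general question lies behind this literature: is the statistical price of an ensemble at most the sum of the prices of its members, whatever the members are and however they are correlated?

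If the price is minimax risk, the answer is no. Under standard Gaussian noise, the minimax risks of the sets $\{-b,b\}^n$ and $\{-b+1,b-1\}^n$ tend to $0$ as $b\to\infty$. Their sum contains $\{-1,1\}^n$, so its risk is of order $n$. We show that the answer is yes if the price is regret.

Let $g$ be a standard normal vector in $\mathbb R^n$ with density $\varphi$. By a penalty on $\mathbb R^n$ we mean any function $r:\mathbb R^n\to[0,+\infty]$ that is finite somewhere. Put

$$Z(r):=\int\sup_f e^{-r(f)}\varphi(y-f)\,dy=\mathbb E\exp\sup_f\Big[\langle g,f\rangle-\tfrac12|f|^2-r(f)\Big].\tag{1.2}$$

By the argument of Shtarkov (1987), $\log Z(r)$ is the least $c$ for which some density $p$ satisfies

$$-\log p(y)\le-\log\varphi(y-f)+r(f)+c\quad\text{for all }y,f.$$

If $r$ vanishes on a set $F$ and is infinite elsewhere, we write $W(F):=Z(r)$. Thus $\log W(F)$ is the minimax regret of $F$ under logarithmic loss. Up to scaling, $W$ is the Wills functional (see Mourtada, 2023).

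The main result (Theorem 1) implies that, for arbitrary nonempty sets,

$$\log W(F_1+\dots+F_N)\le\sum_{j=1}^N\log W(F_j).\tag{1.3}$$

It also covers arbitrary penalties, including the nonconvex ones that enforce sparsity. The comparison theorem of Mourtada (2023), by which contractions do not increase $W$, gives (1.3) with $\sqrt N F_j$ in place of $F_j$ on the right. For RKHS balls with polynomially decaying eigenvalues, this dilation costs a power of $N$. Related product inequalities for convex sets come from the Gaussian correlation inequality (Royen, 2014; Nakamura and Tsuji, 2025; see also [24]). Inequality (1.3) needs no convexity, symmetry or centering.

The second result (Theorem 3) removes the Gaussian noise and the fixed design, at the price of a constant factor and of boundedness assumptions. Let $V_n(\mathcal F)$ be the minimax regret of online regression with quadratic loss, adversarial instances and labels in $[-2,2]$. For arbitrary classes of $[-1,1]$-valued functions, we obtain

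$$V_n(\mathcal F_1+\dots+\mathcal F_N)\le32\sum_{j=1}^NV_n(\mathcal F_j).\tag{1.4}$$

For linear losses it is enough to add the forecasts of the machines (Cutkosky, 2019), but linearization gives up rates faster than $\sqrt n$. Such rates are usually obtained from entropy bounds (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015). Theorem 3 preserves the regret guarantees of the individual machines without any information about their classes.

In Section 4, Theorem 1 is used to prove an oracle inequality for (1.1) with arbitrary classes and penalties, for uniformly bounded prediction rules and Lipschitz losses with a quadratic margin. No characteristic of the dependence between the classes appears in it. Allowing nonconvex penalties is essential, since convex separable ones cannot attain fast sparse rates on all designs (Zhang, Wainwright and Jordan, 2017).

Throughout, suprema and forecasting rules are assumed measurable, and minimizers are assumed to exist.

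## 2 Bounding the regret of a sum

Given penalties $r_1,\dots,r_N$ on $\mathbb R^n$, the penalty of the ensemble is

$$(r_1\square\cdots\square r_N)(f):=\inf\Big\{\sum_{j=1}^N r_j(f_j):\ f=f_1+\dots+f_N\Big\}.$$

For RKHS norms, this is the $\ell_1$-norm used in multiple kernel learning.

**Theorem 1** *For all penalties $r_1,\dots,r_N$ on $\mathbb R^n$,*

$$Z(r_1\square\cdots\square r_N)\le\prod_{j=1}^NZ(r_j).\tag{2.1}$$

*Equality holds if the sets $\{r_j<\infty\}$ lie in mutually orthogonal subspaces.*

The proof moves from an orthogonal copy of the ensemble to the given one by Gaussian interpolation, as in comparison theorems of Slepian type. Some distances increase along the way, so these theorems do not apply. The sign of the derivative comes instead from exchanging one component between two candidate solutions. This step is related to the duplicate variables of statistical mechanics (Ginibre, 1970).

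**Proof.** The graph of $r_j$ over $\{r_j<\infty\}$ has a countable dense subset, and restricting to it changes none of the suprema in (2.1). By monotone convergence, we may therefore assume that each set $F_j:=\{r_j<\infty\}$ is finite.

In this proof, $f=(f_1,\dots,f_N)$ and $f'$ denote elements of $F:=F_1\times\dots\times F_N$. Define the symmetric bilinear form

$$C(f,f'):=\sum_{j\ne k}\langle f_j,f_k'\rangle.$$

Let $g,g_1,\dots,g_N$ be independent standard normal vectors. For $\theta\in[0,1]$, put

$$H_f:=\sum_{j=1}^N\Big[\big\langle\sqrt\theta\,g+\sqrt{1-\theta}\,g_j,\,f_j\big\rangle-\tfrac12|f_j|^2-r_j(f_j)\Big]-\frac\theta2\,C(f,f).\tag{2.2}$$

The quantity $\mathbb E\exp\max_fH_f$ equals the right side of (2.1) at $\theta=0$ and the left side at $\theta=1$.

Fix $q>1$ and let

$$\Psi:=\Big(\sum_fe^{qH_f}\Big)^{1/q},\qquad p_f:=\frac{e^{qH_f}}{\Psi^q},\qquad z(\theta):=\mathbb E\Psi.$$

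Since $e^{\max H_f}\le\Psi\le\operatorname{card}(F)^{1/q}e^{\max H_f}$, it is enough to show that $z$ is nonincreasing and then let $q\to\infty$.

The vector $(H_f)$ is Gaussian, with

$$\frac{d}{d\theta}\mathbb EH_f=-\tfrac12C(f,f),\qquad\frac d{d\theta}\operatorname{Cov}(H_f,H_{f'})=C(f,f').$$

As a function of this vector, $\Psi$ has derivatives

$$\partial_f\Psi=\Psi p_f,\qquad\partial_f\partial_{f'}\Psi=\Psi\big[q\,p_f\mathbf 1_{f=f'}-(q-1)p_fp_{f'}\big],$$

all of at most exponential growth. So $z$ is continuous on $[0,1]$, and Gaussian integration by parts gives, for $0<\theta<1$,

$$\begin{aligned}z'(\theta)&=-\frac12\sum_fC(f,f)\,\mathbb E\partial_f\Psi+\frac12\sum_{f,f'}C(f,f')\,\mathbb E\partial_f\partial_{f'}\Psi\\&=\frac{q-1}4\,\mathbb E\Big[\Psi\sum_{f,f'}p_fp_{f'}\,C(f-f',f-f')\Big].\end{aligned}\tag{2.3}$$

Write $C(f-f',f-f')=\sum_jc_j$, where

$$c_j=c_j(f,f'):=\Big\langle f_j-f_j',\ \sum_{k\ne j}(f_k-f_k')\Big\rangle.$$

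Fix $j$ and exchange $f_j$ with $f_j'$. This is an involution of $F\times F$, and it changes the sign of $c_j$. The bracketed terms of (2.2) make the same total contribution to $H_f+H_{f'}$ before and after the exchange. With $s:=\sum_{k\neq j}f_k$ and $s':=\sum_{k\neq j}f'_k$, the only term that changes is

$$-\theta\big(\langle f_j,s\rangle+\langle f_j',s'\rangle\big),\quad\text{which becomes}\quad-\theta\big(\langle f_j',s\rangle+\langle f_j,s'\rangle\big).$$

Hence the exchange adds $\theta c_j$ to $H_f+H_{f'}$ and multiplies $p_fp_{f'}$ by $e^{q\theta c_j}$. Averaging each term with its image, we get

$$\sum_{f,f'}p_fp_{f'}c_j=\frac12\sum_{f,f'}p_fp_{f'}\,c_j\big(1-e^{q\theta c_j}\big)\le0.$$

Summing over $j$ and using (2.3) gives $z'\le0$, which proves (2.1). In the orthogonal case, the supremum in (1.2) splits into $N$ independent terms, and equality follows. ∎

**Corollary 2** *(i) For arbitrary nonempty sets $F_j\subset\mathbb R^n$ and $1\le d\le N$,*

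$$\log W\Big(\bigcup_{\operatorname{card}(J)=d}\ \sum_{j\in J}F_j\Big)\le\max_{\operatorname{card}(J)=d}\ \sum_{j\in J}\log W(F_j)+\log\binom Nd.$$

*(ii) Let $\Theta_1,\dots,\Theta_N$ be independent discrete random vectors in $\mathbb R^n$, independent of $g$. Let $\pi_j$ be the best probability of identifying $\Theta_j$ from $\Theta_j+g$. Then no rule identifies $(\Theta_1,\dots,\Theta_N)$ from $\sum_j\Theta_j+g$ with probability greater than $\prod_j\pi_j$.*

**Proof.** For (i), use Theorem 1 and the bound $W(F\cup F')\le W(F)+W(F')$, which is clear from (1.2). For (ii), take $r_j(f):=-\log\mathbb P\{\Theta_j=f\}$. The success probabilities of the maximum a posteriori rules are then $Z(r_j)$ and $Z(r_1\square\cdots\square r_N)$. ∎

Thus a single inequality shows that an orthogonal dictionary is the most favorable one for identifying the components and the least favorable one for predicting their sum.

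## 3 Aggregation of online machines

In this section the data are an arbitrary sequence. In round $t$, an instance $x_t\in S$ is revealed, a forecast $\hat u_t\in\mathbb R$ is made, and the label $y_t\in T$ is revealed.

A *machine* is any deterministic rule that maps $(x_1,z_1,\dots,x_{t-1},z_{t-1},x_t)$, with labels $z_i\in[-2,2]$, to a forecast $p_t\in\mathbb R$. Its regret against a function $f$ along $x=(x_1,\dots,x_n)$ is

$$R(f;x):=\sup_{z\in[-2,2]^n}\sum_{t=1}^n\big[(z_t-p_t)^2-(z_t-f(x_t))^2\big].$$

The quantity $V_n(\mathcal F)$ in (1.4) is the infimum of $\sup_x\sup_{f\in\mathcal F}R(f;x)$ over all machines.

We need the following assumption on the loss of the ensemble.

**(L)** There are $\Lambda>0$ and a function $\tilde\ell\le\ell$, convex and $\Lambda$-Lipschitz in $u\in\mathbb R$, with the following property. For every finitely supported probability $\nu$ on $\mathbb R$ there is $\hat u\in\mathbb R$ such that

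$$e^{-\ell(y,\hat u)/\Lambda}\ge\int e^{-\tilde\ell(y,u)/\Lambda}\nu(du),\qquad y\in T.$$

The logit loss $\log(1+e^{-yu})$, $y=\pm1$, satisfies (L) with $\Lambda=1$ and $\tilde\ell=\ell$: one averages the predicted probabilities.

The quadratic loss with $T=[-2,2]$ satisfies (L) with $\Lambda=32$. Take $\tilde\ell=(y-u)^2$ if $|y-u|\le4$ and $\tilde\ell=8|y-u|-16$ otherwise. If $\bar u$ is the projection of $u$ on $[-2,2]$, then $\tilde\ell(y,u)\ge(y-\bar u)^2$. Since $e^{-v^2/32}$ is concave on $[-4,4]$, the choice $\hat u=\int\bar u\,\nu(du)$ works.

**Theorem 3** *Suppose (L) holds. Let $N$ machines with regrets $R_1,\dots,R_N$ be given, together with a probability $\pi$ on the subsets of $\{1,\dots,N\}$. There is a deterministic forecaster, which uses the machines only by running them on artificial labels, with the following property. For every data sequence, every $J$ and all functions $f_j:S\to[-1,1]$, $j\in J$,*

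$$\sum_{t=1}^n\ell(y_t,\hat u_t)\le\sum_{t=1}^n\ell\Big(y_t,\sum_{j\in J}f_j(x_t)\Big)+\Lambda\Big[\sum_{j\in J}R_j(f_j;x)+\log\frac1{\pi(J)}\Big].\tag{3.1}$$

The forecaster need not know the functions $R_j$. If a machine adapts to the smoothness of $f_j$ or to the instances, the ensemble inherits this adaptivity. Taking $\pi$ concentrated on $\{1,\dots,N\}$ gives (1.4).

For sparse ensembles, take $\pi(J)$ proportional to $2^{-d}\binom Nd^{-1}$, where $d=\operatorname{card}(J)$. The last term in the brackets is then at most $d\log(2eN/d)+\log2$.

The proof gives each machine its own independent label noise. Averaging over this noise compensates for the squared error of each component separately, so these errors never have to be compared with the error of the sum. Running a learner on invented labels goes back to Ben-David, Pál and Shalev-Shwartz (2009). The final mixing step is Vovk's aggregating algorithm (see Cesa-Bianchi and Lugosi, 2006).

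**Proof.** Fix the data sequence and consider the following random simulation. First draw $J$ from $\pi$. In round $t$, each machine $j\in J$ computes a forecast $p_{jt}$ from the instances and its own past artificial labels. Put $s_t:=\sum_{j\in J}p_{jt}$. Once $y_t$ is known, let $\gamma_t\in[-1,1]$ be the right derivative of $\tilde\ell(y_t,\cdot)/\Lambda$ at $s_t$.

Let $m_{jt}$ be the projection of $p_{jt}$ on $[-1,1]$. Given the past, draw independent variables $\zeta_{jt}\in\{-3/2,3/2\}$, $j\in J$, with means $m_{jt}$. Machine $j$ then receives the label

$$z_{jt}:=\zeta_{jt}-\gamma_t/2\in[-2,2].$$

Let $w_0:=1$ and $w_t:=w_{t-1}e^{-\tilde\ell(y_t,s_t)/\Lambda}$. The law of $(w_{t-1},s_t)$ has finite support and depends only on the data revealed before $y_t$. The forecaster applies (L) to the law of $s_t$ reweighted by $w_{t-1}$. This gives $e^{-\ell(y_t,\hat u_t)/\Lambda}\ge\mathbb Ew_t/\mathbb Ew_{t-1}$, so

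$$\sum_{t=1}^n\ell(y_t,\hat u_t)\le-\Lambda\log\mathbb Ew_n\le-\Lambda\log\big(\pi(J)\,\mathbb E_Jw_n\big).\tag{3.2}$$

Here $\mathbb E_J$ is the expectation given that the set $J$ was drawn.

Put $a_{jt}:=f_j(x_t)$ and $\xi_{jt}:=(\zeta_{jt}-p_{jt})^2-(\zeta_{jt}-a_{jt})^2$. Then

$$(z_{jt}-p_{jt})^2-(z_{jt}-a_{jt})^2=\xi_{jt}+\gamma_t(p_{jt}-a_{jt}).$$

By convexity of $\tilde\ell$, the bound $\tilde\ell\le\ell$ and the definition of $R_j$, every run of the simulation with this $J$ satisfies

$$\frac1\Lambda\sum_t\Big[\tilde\ell(y_t,s_t)-\ell\Big(y_t,\sum_ja_{jt}\Big)\Big]\le\sum_{j,t}\gamma_t(p_{jt}-a_{jt})\le\sum_jR_j(f_j;x)-\sum_{j,t}\xi_{jt}.$$

In view of (3.2), it remains to show that $\mathbb E_J\exp\sum_{j,t}\xi_{jt}\ge1$.

Condition on the past and drop the indices $j,t$. Let $Q_a$ and $Q_m$ be the laws on $\{-3/2,3/2\}$ with means $a$ and $m$. Under $Q_a$, the mean of $\xi$ is $(a-p)^2$. Since $|a|\le1$,

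$$\mathrm{KL}(Q_a\|Q_m)\le\chi^2(Q_a\|Q_m)=\frac{(a-m)^2}{9/4-m^2}\le(a-p)^2.$$

Jensen's inequality now gives

$$\log\int e^\xi\,dQ_m\ge\int\xi\,dQ_a-\mathrm{KL}(Q_a\|Q_m)\ge0.$$

By conditional independence, the conditional mean of $\exp\sum_j\xi_{jt}$ is at least $1$ in each round. Iterating over $t$ completes the proof. ∎

Suppose now that the data are i.i.d. and $\ell$ is convex. Let $\bar f$ be the average of the $n$ prediction rules used by the forecaster. Taking expectations in (3.1) and applying Jensen's inequality gives

$$\mathbb E\,\mathcal E(\bar f)\le\mathcal E\Big(\sum_{j\in J}f_j\Big)+\frac\Lambda n\Big[\sum_{j\in J}\mathbb ER_j(f_j;X_1,\dots,X_n)+\log\frac1{\pi(J)}\Big].$$

This oracle inequality has leading constant one. It requires $|f_j|\le1$, but no bound on the sum of the components.

The forecaster of Theorem 3 runs the machines exponentially many times. The next result shows that a number of calls exponential in their regrets is necessary. A *call* returns the forecast of a machine in a chosen round, for chosen past labels.

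**Proposition 4** *Let $\ell$ be the quadratic loss, $x_t=t$ and $r>0$. Consider a possibly randomized forecaster that learns about two machines only through at most $e^{r/24}/2$ calls. There are two machines and functions $f_1,f_2$ with $|f_j|\le1$ and $R_j(f_j;x)\le r+3$ such that, on the labels $y_t=f_1(t)+f_2(t)$, the expected total loss of the forecaster is at least $n/2048$.*

**Proof.** Draw independent symmetric variables $a_t\in\{\pm1/2\}$ and $v_t\in\{\pm1/32\}$. Put $f_1(t):=a_t$ and $f_2(t):=v_t-a_t$. Machine $j$ forecasts $0$ until

$$S_t:=\sum_{i\le t}\big[2z_if_j(i)-f_j(i)^2\big]$$

reaches $r$, and it forecasts $f_j$ afterwards. The increments of $S_t$ are at most $3$, so $R_j(f_j;x)\le r+3$.

Fix $z$ and $v$. The $i$-th increment is at most $(-1)^{j-1}2z_ia_i-1/12$, and $|2z_ia_i|\le2$. Hence $e^{S_t/24}$ is a supermartingale, and $S_t$ reaches $r$ with probability at most $e^{-r/24}$.

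Consider the run in which every call is answered by $0$. Its calls do not depend on $a$. Given $v$ and the forecaster's randomness, the union bound shows that it coincides with the true run with probability at least $1/2$. In this run $\hat u_t$ is independent of $y_t=v_t$, so the expected loss is at least $n/1024$. Averaging over $a$ and $v$ gives the claim. ∎

## 4 Oracle inequalities

We return to i.i.d. data and problem (1.1). The classes $\mathcal F_j$ and the nonrandom penalties $r_j:\mathcal F_j\to[0,\infty)$ are arbitrary.

Fix $B\ge\|f_*\|_\infty$. Let $\mathcal O$ be the set of additive representations $f=f_1+\dots+f_N$, $f_j\in\mathcal F_j$, with $\|f\|_\infty\le B$. Write $r(f):=\sum_jr_j(f_j)$, and let $\hat f$ minimize (1.1) over $\mathcal O$.

Assume that $\ell(y,\cdot)$ is $L$-Lipschitz on $[-B,B]$ and that, for some $\tau>0$,

$$\mathcal E(f)\ge\tau\|f-f_*\|^2_{L_2(\Pi)},\qquad f\in\mathcal O.\tag{4.1}$$

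These conditions hold for the losses considered by Koltchinskii and Yuan (2008). Enlarging $L$ if necessary, we assume $L\ge\tau\max(1,2B)$.

The complexity of the $j$-th class is measured by

$$\hat Z_j:=\mathbb E_g\exp\sup_{h\in\mathcal F_j}\Big[\sum_{i=1}^n\Big(g_ih(X_i)-\tfrac12h(X_i)^2\Big)-r_j(h)\Big],$$

where $g_1,\dots,g_n$ now denote the coordinates of $g$.

**Theorem 5** *Under the above assumptions, let $\alpha\in(0,1)$ and $\varepsilon:=27L^2/(\alpha\tau n)$. For all $c\in\mathbb R$ and $t>0$, with probability at least*

$$1-8e^{-t}-8\,\mathbb P\Big\{\sum_{j=1}^N\log\hat Z_j>c\Big\},\tag{4.2}$$

*every $f\in\mathcal O$ satisfies*

$$(1-\alpha)\mathcal E(\hat f)+\varepsilon r(\hat f)\le(1+\alpha)\mathcal E(f)+3\varepsilon r(f)+2\varepsilon(c+t+1).$$

The theorem says that penalties can be calibrated one class at a time. Suppose each $r_j$ satisfies $\hat Z_j\le1$ for every design. Add $\log N$ to $r_j$, and allow the zero function with penalty $0$. The new complexities are at most $1+1/N$, so one can take $c=1$. A sparse oracle then pays only for the components it uses, however the classes are correlated. The term $\varepsilon r(\hat f)$ also bounds the number of components in the solution.

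**Proof.** Work on the event of Lemma 7 in the Appendix, and put $s:=c+t+1$. Apply that lemma to $\hat f$, then the definition of $\hat f$, and then the lemma to $f$:

$$\begin{aligned}(1-\alpha)\mathcal E(\hat f)+\varepsilon r(\hat f)&\le P_n(\ell\bullet\hat f-\ell\bullet f_*)+2\varepsilon r(\hat f)+\varepsilon s\\&\le P_n(\ell\bullet f-\ell\bullet f_*)+2\varepsilon r(f)+\varepsilon s\\&\le(1+\alpha)\mathcal E(f)+3\varepsilon r(f)+2\varepsilon s.\qquad∎\end{aligned}$$

As an illustration, let $\mathcal F_j=\mathcal H_j$ be the RKHS of a bounded kernel that has a Mercer expansion in $L_2(\Pi)$ with eigenvalues $\lambda_k^{(j)}$.

**Corollary 6** *Suppose $N\ge2$ and $\lambda_k^{(j)}\le Mk^{-2\beta}$ for all $j,k$, where $\beta>1/2$. Let $A\ge1$, $\alpha=1/2$, $r_j(0):=0$ and*

$$r_j(h):=D\big(n\|h\|^2_{\mathcal H_j}\big)^{1/(2\beta+1)}+D+(A+1)\log N,\qquad h\ne0,$$

*with a suitable constant $D=D(\beta,M)$. With probability at least $1-16N^{-A}$, every $f\in\mathcal O$ with $d$ nonzero components satisfies*

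$$\mathcal E(\hat f)\le3\mathcal E(f)+K\frac{L^2}\tau\Big[n^{-2\beta/(2\beta+1)}\sum_j\|f_j\|_{\mathcal H_j}^{2/(2\beta+1)}+\frac{(d+1)A\log N}n\Big],$$

*where $K$ depends only on $\beta$ and $M$.*

**Proof.** Split $\mathcal H_j\setminus\{0\}$ into the shells $2^{k-1}<\sqrt n\|h\|_{\mathcal H_j}\le2^k$, $k\ge1$, and the remaining ball, labeled $k=0$. Put $m_k:=4^{k/(2\beta+1)}$. On the $k$-th set, $r_j\ge Dm_k/2+(A+1)\log N$. By Lemma 8,

$$\mathbb E\hat Z_j\le1+N^{-A-1}\sum_{k\ge0}e^{-(D/2-C_0)m_k}\le1+N^{-A-1}$$

if $D$ is large enough. Since $\hat Z_j\ge1$, Markov's inequality gives

$$\mathbb P\Big\{\sum_j\log\hat Z_j>1\Big\}\le\sum_j(\mathbb E\hat Z_j-1)\le N^{-A}.$$

Apply Theorem 5 with $c=1$ and $t=A\log N$. ∎

If $\sum_j\|f_j\|_{\mathcal H_j}$ is bounded, Hölder's inequality makes the main term of order at most $d^{(2\beta-1)/(2\beta+1)}n^{-2\beta/(2\beta+1)}$. This is the rate of Koltchinskii and Yuan (2008), without their incoherence condition or their extra smoothness condition on the oracle. In exchange, the penalty is nonconvex and uses a known eigenvalue bound for all the kernels.

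## 5 Appendix

The first lemma combines Theorem 1 with symmetrization in the presence of an offset (Liang, Rakhlin and Sridharan, 2015). For excess risk bounds based on Shtarkov integrals, see also Grünwald and Mehta (2019).

**Lemma 7** *In the setting of Theorem 5, with probability at least (4.2), all $f\in\mathcal O$ satisfy*

$$|(P-P_n)(\ell\bullet f-\ell\bullet f_*)|\le\alpha\mathcal E(f)+\varepsilon\big(r(f)+c+t+1\big).$$

**Proof.** Put $a:=\alpha\tau/3$ and $b:=9L^2/(2a)$, so that $2b=n\varepsilon$ and $4aB\le L$. Write $h:=f-f_*$. Fix a sign, let $\psi_f:=\pm(\ell\bullet f-\ell\bullet f_*)$, and define

$$U:=\sup_{f\in\mathcal O}\big[n(P-P_n)\psi_f-3an\,\Pi h^2-2b\,r(f)\big].$$

Let $P_n'$ be the empirical measure of an independent copy of the sample, and put

$$G_f:=n(P_n'-P_n)\psi_f-2anP_n'h^2=n(P_n'-P_n)(\psi_f-ah^2)-an(P_n'+P_n)h^2.$$

We have $|\psi_f-2ah^2|\le2L|h|$. Given the first sample, the standard deviation of $G_f$ is therefore at most

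$$2L\sqrt{n\Pi h^2}\le an\Pi h^2+L^2/a.$$

By Cantelli's inequality, a random variable is at least its mean minus its standard deviation with probability at least $1/2$. Applying this to a near maximizer in $U$ gives, for every $u$,

$$\mathbb P\{U>2u+L^2/a\}\le2\,\mathbb P\Big\{\sup_f\,[G_f-2b\,r(f)]>2u\Big\}\le4\,\mathbb P\{\Xi>u\},\tag{5.1}$$

where $\epsilon_i$ are independent Rademacher variables and

$$\Xi:=\sup_{f\in\mathcal O}\Big[\sum_i\epsilon_i(\psi_f-ah^2)(X_i,Y_i)-a\sum_ih(X_i)^2-b\,r(f)\Big].$$

The last step of (5.1) swaps the observations of the two samples at random and splits the supremum in two.

Condition on the data. The coefficient of $\epsilon_i$ is a $2L$-Lipschitz function of $h(X_i)$ that vanishes at $0$. Replacing it by $2Lh(X_i)$ can only increase $\mathbb E_\epsilon e^{\Xi/b}$. This is the contraction inequality for a convex nondecreasing function of a supremum. It is proved one coordinate at a time, with an arbitrary additive term inside the supremum, in Ledoux and Talagrand (1991, proof of Theorem 4.12).

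Since $3\,\mathbb E|g_i|\ge2$, there is a coupling with $2\epsilon_i=\mathbb E[3g_i\mid\epsilon]$. Identify $h$ with its vector of values at the design points. Jensen's inequality gives

$$\mathbb E_\epsilon e^{\Xi/b}\le\mathbb E_g\exp\sup_{f\in\mathcal O}\Big[\sigma\langle g,h\rangle-\tfrac12\sigma^2|h|^2-r(f)\Big],\qquad\sigma:=\frac{2a}{3L}\le1.$$

For an independent copy $g'$ of $g$,

$$e^{\sigma\langle g,h\rangle-\sigma^2|h|^2/2}=\mathbb E_{g'}\,e^{\langle\sigma g+\sqrt{1-\sigma^2}\,g',\,h\rangle-|h|^2/2},$$

so the bound can only increase if $\sigma$ is replaced by $1$. The integral (1.2) is translation invariant, so $h$ may then be replaced by $f$. Dropping the constraint $\|f\|_\infty\le B$ and applying Theorem 1, we get

$$\mathbb E_\epsilon e^{\Xi/b}\le\prod_j\hat Z_j.$$

Therefore

$$\mathbb P\{\Xi>b(c+t)\}\le e^{-t}+\mathbb P\Big\{\sum_j\log\hat Z_j>c\Big\}.$$

Use this in (5.1) for both signs. The claim follows from (4.1) and $L^2/a\le2b$. ∎

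**Lemma 8** *Let $\mathcal H$ be one of the spaces in Corollary 6, and let $F\subset\mathbb R^n$ be the restriction of $\{\|h\|_{\mathcal H}\le R\}$ to $X_1,\dots,X_n$. With $C_0=C_0(\beta,M)$,*

$$\mathbb EW(F)\le\exp\big(C_0(nR^2)^{1/(2\beta+1)}\big).$$

**Proof.** Let $\mathbf K$ be the kernel matrix and let $s>0$. Add the nonnegative term $(R^2-\|h\|_{\mathcal H}^2)/(2s)$ inside the supremum in (1.2), and then drop the constraint. This gives

$$W(F)\le e^{R^2/(2s)}\,\mathbb E_g\exp\Big(\tfrac12\big\langle s\mathbf K(I+s\mathbf K)^{-1}g,g\big\rangle\Big)=e^{R^2/(2s)}\det(I+s\mathbf K)^{1/2}.$$

By the Cauchy–Binet formula, a principal minor of $\mathbf K$ of order $m$ has mean $m!\sum_{k_1<\dots<k_m}\lambda_{k_1}\cdots\lambda_{k_m}$. Hence

$$\log\mathbb E\det(I+s\mathbf K)\le\sum_k\log(1+sn\lambda_k)\le(snM)^{1/(2\beta)}\int_0^\infty\log(1+v^{-2\beta})\,dv.$$

Apply Jensen's inequality and take $sn=(nR^2)^{2\beta/(2\beta+1)}$. ∎

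We close with a refinement of (1.3) for compact convex sets. For such sets $W(F)=\sum_k(2\pi)^{-k/2}\mathsf V_k(F)$, where $\mathsf V_k$ are the intrinsic volumes (see Mourtada, 2023). In particular, $W(\sum_js_jF_j)$ is a polynomial in $s_1,\dots,s_N\ge0$.

Inequality (5.2) below was conjectured by Betke and Weil (1991), who proved the planar case. Böröczky and Hug (2022) proved cases in which most of the sets are zonoids. We do not treat the equality cases.

**Proposition 9** *For nonempty compact convex sets $F_j\subset\mathbb R^n$, the polynomial $\prod_jW(s_jF_j)-W(\sum_js_jF_j)$ has nonnegative coefficients. In particular, if $k_1+\dots+k_N=n$, the mixed volume satisfies*

$$\frac{n!}{k_1!\cdots k_N!}\,\mathsf V(F_1[k_1],\dots,F_N[k_N])\le\prod_{j=1}^N\mathsf V_{k_j}(F_j).\tag{5.2}$$

**Proof.** By continuity of mixed volumes, assume that the $F_j$ are polytopes. Let $s_j>0$ and $Q:=\prod_js_jF_j\subset\mathbb R^{nN}$. Let $C$ be the matrix of the bilinear form in Section 2, and put $\Gamma:=I+\theta C$. For $\xi\sim N(0,\Gamma)$, define

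$$u(\xi):=\max_{f\in Q}\Big[\langle\xi,f\rangle-\tfrac12\langle\Gamma f,f\rangle\Big],\qquad z(\theta):=\mathbb Ee^{u(\xi)}.$$

The function $z$ is continuous on $[0,1]$, and the polynomial in question is $z(0)-z(1)$.

For $0<\theta<1$, the matrix $\Gamma$ is positive definite. So the maximizer $\hat f=\nabla u$ is Lipschitz in $\xi$, and $\partial_\theta u=-\frac12\langle C\hat f,\hat f\rangle$. Gaussian integration by parts gives

$$z'(\theta)=\tfrac12\,\mathbb E\,e^u\Big[\operatorname{tr}C\big(\nabla^2u+\hat f\hat f^{\top}\big)-\langle C\hat f,\hat f\rangle\Big]=\tfrac12\,\mathbb E\,e^u\operatorname{tr}(C\nabla^2u).$$

Every face of $Q$ has the form $\Phi=\prod_js_j\Phi_j$, where $\Phi_j$ is a face of $F_j$. The maximizer lies in the relative interior of $\Phi$ exactly when $\xi=\Gamma f+\nu$, with $f$ in that relative interior and $\nu$ in the normal cone of $\Phi$.

Let the columns of $O$ be an orthonormal basis of the direction space of $\Phi$, chosen block by block. The matrix $A:=O^{\top}CO$ has zero diagonal. Almost everywhere on the region just described, $\nabla^2u=O(I+\theta A)^{-1}O^{\top}$, so

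$$\operatorname{tr}(C\nabla^2u)=\operatorname{tr}A(I+\theta A)^{-1}=-\theta\operatorname{tr}A^2(I+\theta A)^{-1}\le0.$$

This number does not depend on $s$.

Let $\varphi_\Gamma$ be the density of $\xi$. On the same region, $e^{u(\xi)}\varphi_\Gamma(\xi)=\varphi_\Gamma(\nu)$. Neither the normal cone nor the Jacobian of $(f,\nu)\mapsto\xi$ depends on $s$. So the integral of $e^u\varphi_\Gamma$ over the region is a nonnegative multiple of $\prod_js_j^{\dim\Phi_j}$.

It follows that $z'(\theta)$ is a polynomial in $s$ with nonpositive coefficients. Integrating over $\theta$ proves the first claim. The coefficient of $\prod_js_j^{k_j}$ gives (5.2). ∎
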